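# Short Proofs of the $O(1/k)$ Rate for the Adaptive Inertial Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Long, He, Ye and Zhang stated an $O(1/k)$ bound for their Adaptive Inertial Method (AIM), a gradient method whose metric changes along a freely chosen direction. We show that the inequality as printed is false, and we prove corrected forms of it. One potential estimate gives their constant for a fixed metric, once an omitted term is restored. The same estimate sharpens the bound they later obtained for vanishing weights. An elementary path-length lemma then gives the $O(1/k)$ rate for every differentiable convex function with a minimizer, all inertial terms, and all weights bounded away from $1$. Examples show that the weights must be restricted and that the constant in this generality must depend on the dimension.

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, and suppose that the problem

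$$\min_{\mathbf x\in\mathbb R^n}f(\mathbf x)\tag{1.1}$$

has a solution $\mathbf x^*$. The Adaptive Inertial Method of Long, He, Ye and Zhang [1] takes steps $\mathbf x^{k+1}=\mathbf x^k-\beta_k\mathrm M_k^{-1}\nabla f(\mathbf x^k)$. The metric $\mathrm M_k$ is built from an arbitrary inertial term $\mathbf m^k$ and a weight $\mu_k\in[0,1)$. The step size must pass a test with parameter $\eta\in(0,1)$.

Put $\kappa_j=(1-2\eta)+2j(1-\eta)$, and let $q$ be the least integer $j\ge0$ with $\kappa_j\ge0$. The main theorem of [1], which closes its Section 2, asserts for $\beta_k\equiv\beta$ that

$$f(\mathbf x^k)-f(\mathbf x^*)\le\frac{\|\mathbf x^0-\mathbf x^*\|_{\mathrm M_k}^2+C}{2k\beta},\qquad C=-\sum_{j=1}^{q-1}\kappa_j\|\mathbf x^j-\mathbf x^{j+1}\|_{\mathrm M_k}^2 .\tag{1.2}$$

From this the authors conclude that AIM converges at rate $O(1/k)$.

Their proof cancels squared distances that are measured in different metrics. In fact **(1.2) is false as printed**, so it cannot be proved literally. We therefore prove its explicit constant and its rate as two separate statements.

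### Contributions

1. **Explicit constants from one estimate.** Theorem 2.3(a) gives (1.2) for a fixed metric, with the sum in $C$ starting at $j=0$. This is what the three lemmas of [1] actually establish. Theorem 2.3(b) uses the same estimate to improve the main bound of the revised paper [2].
2. **The rate for arbitrary inertial terms.** Theorem 2.6 gives $f(\mathbf x^k)-f(\mathbf x^*)\le\Lambda\|\mathbf x^0-\mathbf x^*\|^2/(k\beta)$ whenever $\mu_k\le\bar\mu<1$, with $\Lambda=\Lambda(n,\eta,\bar\mu)$. The condition on the weights says exactly that the matrices $\mathrm M_k$ are bounded, which is implicit in reading (1.2) as an $O(1/k)$ rate. Nothing is assumed about level sets or about the variation of the metric.
3. **Counterexamples.** Section 3 shows why each departure from (1.2) is needed.

### Related works

The argument of [1] follows Beck and Teboulle [3]. The shortest proof we know for ordinary gradient descent is the potential proof presented by Bansal and Gupta [4]. Lemma 2.2 uses that potential, and we claim no new idea for a fixed metric. In [2], the authors of AIM replaced (1.2) by a theorem for square-summable weights. They combine a displacement estimate, a distance estimate and a Gronwall-type argument. We reduce these to a one-step recursion by giving the potential a suitable initial weight.

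Bonettini and Prato [5] and Salzo [6] obtain variable-metric rates under summability conditions on the metrics. For a non-Euclidean descent method, Richtárik and Qian [7] obtain $O(1/k)$ by assuming that the initial sublevel set lies within bounded distance of the solutions.

Manselli and Pucci [8] bounded the length of steepest descent curves. Their result was extended to all self-contracted curves in [9] and to gradient descent in [10]. Daniilidis, Deville and Durand-Cartagena [11] allow a relaxation of self-contractedness by a parameter below $1/n$. Closest in spirit to Lemma 2.5 is the length bound of Stepanov and Teplitskaya [12] for curves that are self-contracted in an arbitrary fixed norm. We borrow the use of finitely many directions from [9, 11] and induction on the dimension from [12]. Cutting a sequence into blocks is a standard device for products of projections [13, 14]. To our knowledge, Lemma 2.5 and Theorem 2.6 are new. No cited result is used in our proofs.

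### Organization

Section 2 recalls the method and proves the convergence results. Section 3 contains the counterexamples, and Section 4 concludes.

### Notations

The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf x\|_{\mathrm A}^2=\mathbf x^\top\mathrm A\mathbf x$. We abbreviate

$$\mathbf g^k=\nabla f(\mathbf x^k),\quad \mathbf d^k=\mathbf x^k-\mathbf x^{k+1},\quad \mathbf e^k=\mathbf x^k-\mathbf x^*,\quad \Delta_k=f(\mathbf x^k)-f(\mathbf x^*),\quad B_k=\sum_{j<k}\beta_j .$$

## 2. Adaptive Inertial Method

For $\mathbf m^k\ne\mathbf 0$, let $\Pi_k$ be the orthogonal projector onto the line spanned by $\mathbf m^k$, and let $\mathrm M_k=\mathrm I_n+\frac{\mu_k}{1-\mu_k}\Pi_k$.

> **AIM [1].** At $\mathbf x^k$, pick any $\mathbf m^k\neq\mathbf 0$ and $\mu_k\in[0,1)$, and move to
> $$\mathbf x^{k+1}=\mathbf x^k-\beta_k(\mathrm I_n-\mu_k\Pi_k)\mathbf g^k.\tag{2.1}$$
> The step size $\beta_k>0$ must pass the test
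> $$\beta_k(\mathbf d^k)^\top(\mathbf g^k-\mathbf g^{k+1})\le\eta\|\mathbf d^k\|_{\mathrm M_k}^2.\tag{2.2}$$

Equation (2.1) is equivalent to $\mathrm M_k\mathbf d^k=\beta_k\mathbf g^k$.

**Remark 2.1.** The basic test in [1] has $\eta\|\mathbf d^k\|^2$ on the right and implies (2.2). Our theorems cover both tests, and our counterexamples pass both. Lipschitz continuity of $\nabla f$ serves only to find admissible steps and is not used below.

### 2.1. Descent Property

Since $\|\mathbf d^k\|_{\mathrm M_k}^2=\beta_k(\mathbf d^k)^\top\mathbf g^k$, convexity and (2.2) give

$$\Delta_k-\Delta_{k+1}\ \ge\ (\mathbf d^k)^\top\mathbf g^{k+1}\ \ge\ (1-\eta)(\mathbf d^k)^\top\mathbf g^k\ =\ \frac{1-\eta}{\beta_k}\|\mathbf d^k\|_{\mathrm M_k}^2.\tag{2.3}$$

### 2.2. Convergence Results with Explicit Constants

**Lemma 2.2.** *Fix a symmetric positive definite matrix $\mathrm A$ and a number $W_0\ge0$. Put $W_j=W_0+B_j$ and $V_j=2W_j\Delta_j+\|\mathbf e^j\|_{\mathrm A}^2$. Then*

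$$V_{j+1}-V_j\le2(\mathbf e^j)^\top(\mathrm M_j-\mathrm A)\mathbf d^j+\|\mathbf d^j\|_{\mathrm A}^2-\frac{2(1-\eta)W_{j+1}}{\beta_j}\|\mathbf d^j\|_{\mathrm M_j}^2.\tag{2.4}$$

*Proof.* Since $\mathbf e^{j+1}=\mathbf e^j-\mathbf d^j$,

$$V_{j+1}-V_j=2\beta_j\Delta_j-2(\mathbf e^j)^\top\mathrm A\mathbf d^j+\|\mathbf d^j\|_{\mathrm A}^2-2W_{j+1}(\Delta_j-\Delta_{j+1}).$$

Convexity gives $\beta_j\Delta_j\le\beta_j(\mathbf e^j)^\top\mathbf g^j=(\mathbf e^j)^\top\mathrm M_j\mathbf d^j$, and (2.3) bounds the last term. ∎

**Theorem 2.3.** *Let $\eta\in(0,1)$ and $k\ge1$.*

*(a) If $\mathrm M_j\equiv\mathrm M$ and $\beta_j\equiv\beta$, then*

$$\Delta_k\le\frac{\|\mathbf e^0\|_{\mathrm M}^2+C_0}{2k\beta},\qquad C_0=-\sum_{j=0}^{q-1}\kappa_j\|\mathbf d^j\|_{\mathrm M}^2 .$$

*(b) If the metrics are arbitrary and $\eta\beta_{j+1}\le\beta_j$ for all $j$, then*

$$\Delta_k\le\frac{\|\mathbf e^0\|^2+\frac{2\eta\beta_0}{1-\eta}\Delta_0}{2B_k\prod_{j<k}(1-\mu_j^2)}.$$

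*Proof.* In both cases we use $2B_k\Delta_k\le V_k$.

(a) Take $\mathrm A=\mathrm M$ and $W_0=0$. Then (2.4) reads $V_{j+1}-V_j\le-\kappa_j\|\mathbf d^j\|_{\mathrm M}^2$. Since $\kappa_j<0$ exactly when $j<q$, we get $V_k\le V_0+C_0$.

(b) Take $\mathrm A=\mathrm I_n$ and $W_0=\eta\beta_0/(1-\eta)$. If $(1-\eta)W_j\ge\eta\beta_j$, then $(1-\eta)W_{j+1}\ge\beta_j\ge\eta\beta_{j+1}$, so these inequalities hold for all $j$. Write $\nu=\mu_j/(1-\mu_j)$ and $t=\|\Pi_j\mathbf d^j\|\le\|\mathbf d^j\|$. Then $\|\mathbf d^j\|_{\mathrm M_j}^2=\|\mathbf d^j\|^2+\nu t^2$, and (2.4) gives

$$V_{j+1}-V_j\le2\nu t\|\mathbf e^j\|-(1+2\nu)t^2\le\frac{\nu^2}{1+2\nu}\|\mathbf e^j\|^2\le\frac{\mu_j^2}{1-\mu_j^2}V_j .$$

Hence $V_{j+1}\le V_j/(1-\mu_j^2)$. ∎

**Remark 2.4.** Theorem 1 of [2] assumes $\mu_0=0$ and $\mu_j\le\eta/(j+\eta)\le1/(j+1)$ for $j\ge1$. Its line search satisfies $\eta\beta_{j+1}\le\beta_j$ by construction. Since $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$, part (b) yields

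$$B_k\Delta_k\le\|\mathbf e^0\|^2+\tfrac{2\eta\beta_0}{1-\eta}\Delta_0 .$$

The corresponding right-hand side in [2] is $6\|\mathbf e^0\|^2+\frac{9\eta\beta_0}{1-\eta}\Delta_0$. We do not revisit the statements of [2] about the line search itself.

### 2.3. Convergence Results for Arbitrary Inertial Terms

Theorem 2.3 gives no rate when the direction changes and the weight stays at a positive value, such as the value $0.75$ in the pseudocode of [1]. For this case we bound the length of the trajectory. The next lemma says that a path is short if each vertex is separated from all later vertices by a margin proportional to the step leaving it.

**Lemma 2.5.** *For $n\ge1$ and $c\in(0,1]$ there is $K=K(n,c)$ with the following property. Let $\mathbf x^0,\dots,\mathbf x^N,\mathbf z\in\mathbb R^n$ and $\ell_j=\|\mathbf x^j-\mathbf x^{j+1}\|$. Suppose that for each $j<N$ some unit vector $\mathbf u^j$ satisfies*

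$$(\mathbf u^j)^\top(\mathbf x^j-\mathbf y)\ge c\,\ell_j\qquad\text{for all }\mathbf y\in\{\mathbf x^{j+1},\dots,\mathbf x^N,\mathbf z\}.$$

*Then $\sum_{j<N}\ell_j\le K\|\mathbf x^0-\mathbf z\|$.*

*Proof.* The affine function $a_j(\mathbf y)=c\ell_j+(\mathbf u^j)^\top(\mathbf y-\mathbf x^j)$ is nonpositive at $\mathbf x^{j+1},\dots,\mathbf x^N,\mathbf z$. For a nonempty interval $J\subseteq\{0,\dots,N-1\}$, put

$$\mathbf x_J=\mathbf x^{\min J},\qquad \ell(J)=\sum_{j\in J}\ell_j,\qquad h(J)=\max_{j\in J}a_j(\mathbf x_J)\ge0 .$$

Let $\mathcal A_J$ be the convex hull of the zero function and the $a_j$, $j\in J$. Every $a\in\mathcal A_J$ is $1$-Lipschitz and satisfies

$$-\ell(J)\le a(\mathbf x_J)\le h(J),\qquad a(\mathbf x^i)\le0\ \text{ for }i>\max J.\tag{2.5}$$

Call $J$ *$(r,\varepsilon)$-flat* if all $\mathbf u^j$, $j\in J$, lie within distance $\varepsilon$ of one $r$-dimensional linear subspace. For $r=0,\dots,n$ we find $\varepsilon_r\in(0,1)$, depending only on $r$ and $c$, such that

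$$h(I)\ge\varepsilon_r\,\ell(I)\quad\text{for every }(r,\varepsilon_r)\text{-flat interval }I.\tag{2.6}$$

This proves the lemma with $K=1/\varepsilon_n$, because every interval is $(n,\varepsilon_n)$-flat and $a_j(\mathbf x^0)\le a_j(\mathbf x^0)-a_j(\mathbf z)\le\|\mathbf x^0-\mathbf z\|$.

With $\varepsilon_0=\frac12$, the case $r=0$ is vacuous. For $r\ge1$, set $\varepsilon=\varepsilon_{r-1}$ and $\tau=c\varepsilon/9$. Let $Q-1$ be the number of points of the lattice $\frac{\tau\varepsilon}{2r}\mathbb Z^r$ in the closed unit ball, and set

$$\varepsilon_r=\tfrac13(1+1/\tau)^{-Q}\le\varepsilon/2 .$$

Let $I$ be $(r,\varepsilon_r)$-flat with subspace $E$. Identify $E$ with $\mathbb R^r$ through an orthonormal basis, and let $\mathrm P$ be the orthogonal projector onto $E$. Cut $I$ into consecutive blocks from the left, closing each block at the first index at which it fails to be $(r-1,\varepsilon)$-flat. Only the last block can be $(r-1,\varepsilon)$-flat.

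*Step 1: every block $J$ satisfies $h(J)\ge3\tau\ell(J)$.* Let $j=\max J$ and $\ell'=\ell(J)-\ell_j$. The set $J\setminus\{j\}$ is empty or $(r-1,\varepsilon)$-flat, so $h(J)\ge\varepsilon\ell'$ by induction. Also $h(J)\ge a_j(\mathbf x_J)\ge c\ell_j-\ell'$. Therefore $c\,\ell(J)\le h(J)+2\ell'\le3h(J)/\varepsilon$, as claimed.

*Step 2: every block $J$ has a function $b_J\in\mathcal A_J$ with $b_J(\mathbf x_J)\ge\tau\ell(J)$, such that $\mathrm P\nabla b_J$ is a lattice point unless $J$ is the last block.* Let $a_*$ be a function $a_j$ attaining $h(J)$. For the last block take $b_J=a_*$.

For any other block and any unit $\mathbf v\in E$, some $\mathbf u^j$ with $j\in J$ is farther than $\varepsilon$ from $E\cap\mathbf v^\perp$. It is within $\varepsilon/2$ of $E$, so $|\mathbf v^\top\mathbf u^j|\ge\varepsilon/2$. Thus the compact convex set $G=\{\mathrm P\nabla a:a\in\mathcal A_J\}$, which contains $\mathbf 0$, has width at least $\varepsilon/2$ in every direction of $E$. By separation, $G-G$ contains the ball of radius $\varepsilon/2$ about $\mathbf 0$ in $E$. So $G$ contains a segment of length $\varepsilon/2$ parallel to each axis. Averaging these $r$ segments gives a closed axis-parallel cube of side $\varepsilon/(2r)$ inside $G$.

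Now let $b=(1-\tau)a_*+\tau a$ with $a\in\mathcal A_J$. As $a$ varies, $\mathrm P\nabla b$ covers a closed axis-parallel cube of side $\tau\varepsilon/(2r)$, and so meets the lattice. Choose such a $b$ as $b_J$. Step 1, (2.5) and $\tau\le\frac13$ give

$$b_J(\mathbf x_J)\ge\big(3\tau(1-\tau)-\tau\big)\ell(J)\ge\tau\ell(J).$$

*Step 3: summation.* Color each block by its lattice point, giving the last block a color of its own. There are at most $Q$ colors. Number them in order of first appearance, and let $T_i$ be the total length of the blocks of color $i$.

Let these blocks be $J_1<\dots<J_p$, and put $b=b_{J_p}$. For $s<p$, Step 2 and (2.5) show that $b_{J_s}$ drops by at least $\tau\ell(J_s)$ from $\mathbf x_{J_s}$ to $\mathbf x_{J_{s+1}}$. The gradients of $b$ and $b_{J_s}$ have the same projection and lie within $\varepsilon_r$ of $E$, so they differ by at most $2\varepsilon_r$. Hence

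$$b(\mathbf x_{J_s})-b(\mathbf x_{J_{s+1}})\ge\tau\ell(J_s)-2\varepsilon_r\|\mathbf x_{J_s}-\mathbf x_{J_{s+1}}\|.$$

Adding these inequalities to $b(\mathbf x_{J_p})\ge\tau\ell(J_p)$ gives the first inequality in

$$\tau T_i-2\varepsilon_r\ell(I)\ \le\ b(\mathbf x_{J_1})\ \le\ h(I)+T_1+\dots+T_{i-1}.$$

The second holds because $b(\mathbf x_I)\le h(I)$, $b$ is $1$-Lipschitz, and all blocks before $J_1$ have earlier colors.

The numbers $S_i=h(I)+2\varepsilon_r\ell(I)+T_1+\dots+T_i$ therefore satisfy $S_i\le(1+1/\tau)S_{i-1}$. It follows that $\ell(I)\le(1+1/\tau)^QS_0$. This says $3\varepsilon_r\ell(I)\le h(I)+2\varepsilon_r\ell(I)$, which is (2.6). ∎

**Theorem 2.6.** *Run AIM with any $\eta\in(0,1)$, any inertial terms, and any weights $\mu_j\le\bar\mu<1$. There is a constant $\Lambda$, depending only on $n$, $\eta$ and $\bar\mu$, such that*

$$f(\mathbf x^k)-f(\mathbf x^*)\le\frac{\Lambda\|\mathbf x^0-\mathbf x^*\|^2}{\beta_0+\dots+\beta_{k-1}}\qquad(k\ge1).$$

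*The iterates converge. If $\inf_j\beta_j>0$, their limit is a minimizer and the gap is $o(1/k)$.*

*Proof.* By (2.1),

$$(1-\bar\mu)\beta_j\|\mathbf g^j\|\le\|\mathbf d^j\|\le\beta_j\|\mathbf g^j\|,\qquad(\mathbf d^j)^\top\mathbf g^j\ge(1-\bar\mu)\beta_j\|\mathbf g^j\|^2 .$$

Put $c=(1-\eta)(1-\bar\mu)$. If $\mathbf y$ is $\mathbf x^*$ or an iterate after $\mathbf x^j$, then convexity and (2.3) give

$$(\mathbf g^j)^\top(\mathbf x^j-\mathbf y)\ge f(\mathbf x^j)-f(\mathbf y)\ge\Delta_j-\Delta_{j+1}\ge c\,\|\mathbf g^j\|\,\|\mathbf d^j\|.$$

Apply Lemma 2.5 with $\mathbf z=\mathbf x^*$ and $\mathbf u^j=\mathbf g^j/\|\mathbf g^j\|$ to each initial segment with nonzero gradients. Once a gradient vanishes, the sequence is constant. We obtain $\sum_j\|\mathbf d^j\|\le K\|\mathbf e^0\|$. So the iterates converge, and $\|\mathbf e^j\|\le(1+K)\|\mathbf e^0\|$. Since $\Delta_j$ is nonincreasing,

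$$B_k\Delta_k\le\sum_{j\ge0}\beta_j\Delta_j\le\sum_{j\ge0}\beta_j\|\mathbf g^j\|\,\|\mathbf e^j\|\le\frac{K(1+K)}{1-\bar\mu}\|\mathbf e^0\|^2 .$$

This is the bound, with $\Lambda=K(1+K)/(1-\bar\mu)$. If $\inf_j\beta_j>0$, the sequence $\Delta_j$ is summable and nonincreasing, so $k\Delta_k\to0$. The limit is then a minimizer by continuity. ∎

## 3. Counterexamples

In all three examples the step size is constant, $f$ is strongly convex with Lipschitz gradient, $\mathbf x^*=\mathbf 0$, and $f(\mathbf x^*)=0$.

### 3.1. Changing Inertia

Fix any $\eta,\mu\in(0,1)$. We show that (1.2) fails with $\mu_j\equiv\mu$, and that $\Lambda$ must grow with $n$. Widely separated eigenvalues are also used for path-length lower bounds in [10].

Let $n\ge2$, let $N\ge1/\eta$ be an integer, and take

$$f(\mathbf x)=\tfrac12\sum_{i=1}^nN^{-i}x_i^2,\qquad\mathbf x^0=(1,\dots,1),\qquad\beta=1.$$

Every step passes the test, since the Hessian is at most $\eta\mathrm I_n$. Let $\mathbf v_1,\dots,\mathbf v_n$ be the standard basis. Run $n$ stages, where stage $i$ has $N^i$ steps. Use $\mathbf m=\mathbf v_i+\mathbf v_n$ in stage $i<n$, and $\mathbf m=\mathbf v_1$ from stage $n$ onward.

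Let $N\to\infty$. At the start of stage $i<n$ we have $x_i=(1-N^{-i})^{N+\dots+N^{i-1}}\to1$. During that stage the pair $(x_i,x_n)$ is multiplied by

$$\left[\mathrm I_2-N^{-i}\begin{pmatrix}1-\frac\mu2&-\frac\mu2N^{i-n}\\-\frac\mu2&(1-\frac\mu2)N^{i-n}\end{pmatrix}\right]^{N^i}\longrightarrow\ \exp\begin{pmatrix}-(1-\frac\mu2)&0\\\frac\mu2&0\end{pmatrix}.$$

In the limit, each such stage increases $x_n$ by $\frac\mu2\int_0^1\exp(-(1-\frac\mu2)t)\,dt\ge\mu/4$. Stage $n$ multiplies $x_n$ by a factor tending to $\exp(-1)$. So at $k=N+\dots+N^n$,

$$\liminf_{N\to\infty}2k\Delta_k\ \ge\ \lim_{N\to\infty}(x_n^k)^2\ \ge\ (n\mu/11)^2 .$$

On the other hand, $\|\mathbf x^0\|_{\mathrm M_j}^2\le n/(1-\mu)$ for every $j$. Also $C\to0$, because $q$ is fixed and $\|\mathbf d^j\|^2\le\|\mathbf g^j\|^2\le2f(\mathbf x^0)/N$.

Hence (1.2) fails for $n>121/(\mu^2(1-\mu))$ and large $N$. It fails whichever of the metrics $\mathrm M_j$ are used in its norms, and whether or not $C$ includes $j=0$. The same computation gives $\Lambda(n,\eta,\mu)\ge n\mu^2/242$.

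### 3.2. Weights Tending to One

Take $n=1$, $f(x)=x^2/2$, $x^0=1$, $\beta=\eta$ and $\mu_j=1-2^{-j-2}$. Every step passes the test, and

$$x^k=\prod_{j<k}(1-\eta2^{-j-2})\ge\tfrac12 .$$

The condition $\mu_j\in[0,1)$ alone therefore does not even imply $\Delta_k\to0$.

### 3.3. The First Step

The term $j=0$ of $C_0$ is needed even when $\mathrm M_j\equiv\mathrm I_2$. Take $\mu_j\equiv0$, $\beta=1$, $\eta=0.999$, $\mathbf x^0=(1,0)$ and

$$f(s,t)=\tfrac18s^2+\tfrac18\max\{s+12t,0\}^2+\tfrac1{2000}t^2 .$$

Then $\mathbf g^0=(\frac12,3)$ and $\mathbf x^j=\big(\frac12(\frac34)^{j-1},\,-3(0.999)^{j-1}\big)$ for $j\ge1$. These points lie in the half-plane $s+12t<0$, where the Hessian is at most $\frac14\mathrm I_2$. So all steps after the first pass the test. The first passes because

$$(\mathbf g^0)^\top\mathbf g^1=0.0535\ge0.00925=(1-\eta)\|\mathbf g^0\|^2 .$$

Since $-\kappa_j\le1$, we have $C\le\sum_{j\ge1}\|\mathbf d^j\|^2=\frac1{28}+\frac9{1999}<0.05$. Thus (1.2) would give $2k\Delta_k<1.05$. At $k=500$, however, $2k\Delta_k\ge4.5\,(0.999)^{998}>1.6$.

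## 4. Conclusions

One potential estimate gives the fixed-metric bound behind [1] and a sharper form of the bound in [2]. The $O(1/k)$ rate for freely chosen inertial terms holds for all weights bounded away from $1$, because the trajectory has finite length. The printed constant of [1] does not hold in this generality. Our $\Lambda$ is an iterated exponential in $n$, while our lower bound is only linear, and its true order remains open.
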